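# Sharp Learning Times for Networked Bayesian Agents with Partial Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many rounds Bayesian agents need to pool their information when they hold partial Gaussian measurements and exchange only posterior means with their neighbors. On every connected undirected graph, the worst-case time to reach a fraction $1-\varepsilon$ of the centralized precision is $\Theta(\sqrt{\kappa}\ln(1/\varepsilon))$, where $\kappa$ is the value of a semidefinite program on the graph. The analysis also settles a question of Mossel, Olsman and Tamuz, who asked whether $N$ agents with independent signals converge in $O(N/d)$ rounds on every graph of minimum degree $d$. For exact convergence the answer is no, even when $d\ge 0.99N$. For any fixed accuracy the answer is yes, and $O(\sqrt{DN/d}\,\ln(1/\varepsilon))$ rounds suffice at diameter $D$. Networks of diameter at most three attain this bound over a wide range of $d$.

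## I. Introduction

Distributed estimation arises in sensor networks, in teams of predictive models, and in social learning. In each case, the agents would like to match the accuracy of a central estimator while communicating nothing but their current predictions.

This study considers agents that update optimally. In every round, each agent announces its posterior mean and conditions on all that it has heard. The main difficulty is double counting: a message blends new evidence with evidence that has arrived along other routes, and the receiver generally cannot separate the two. The usual tools say little about the resulting delay. Dimension counting bounds the time of exact convergence but gives no rate. Spectral analysis applies to fixed averaging weights, whereas Bayesian weights vary with the agent and the round. Comparison with a fast protocol also fails, because an agent can only use the messages that its neighbors actually send.

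Our approach rests on the fact that the disagreements across an edge in different rounds are orthogonal. Averaging over a window of rounds therefore suppresses disagreement much faster than it suppresses error. This yields an upper bound, and semidefinite duality turns the best such bound into a matching hard instance.

### A. Related Work

DeMarzo, Vayanos and Zwiebel [1] showed that Bayesian agents with independent Gaussian signals reach the centralized estimate within $N^2$ rounds. The closest work to ours is by Mossel, Olsman and Tamuz [2], who proved the bound $2ND$ and showed that $D$ rounds suffice on trees and distance-transitive graphs. They conjectured an $O(N)$ bound [2, Conjecture 5.1]. Having observed convergence in $N/d$ rounds in simulations on $d$-regular graphs, they asked whether $O(N/d)$ rounds suffice on all graphs of minimum degree $d$ [2, Open Problem 5.2].

Quantitative versions of Aumann's theorem [3] bound the time to approximate agreement by charging disagreement to gains in accuracy [4], and agreement implies accuracy under further conditions [5]. We use the same charging idea. For agents that act once on an acyclic network, the cost of double counting is studied in [6], and aggregation rates and network designs are given in [7]–[9]. These results do not give the learning time of repeated exchange on a given graph.

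Several of our tools come from other settings. Signed edge weights are optimized by semidefinite programming in [10], and square-root rates for designed decentralized algorithms appear in [11]. Our orthogonality relation is the network analogue of conjugacy in the conjugate gradient method and its multipreconditioned version [12], [13]. Square roots of commute times and duality through factorization norms have counterparts in quantum query complexity [14], [15]. The lower bounds use symmetrization [16] and the sampling of polynomials on a grid [17]. To our knowledge, the learning time of Bayesian agents has not previously been characterized graph by graph.

### B. Contribution and Structure

The paper makes three contributions.

- **Characterization for every graph:** With general partial measurements, the worst-case learning time is $\Theta(\sqrt{\kappa}\ln(1/\varepsilon))$, with absolute constants. Over all graphs of size $N$ and diameter at most $D$, it is $\Theta(\sqrt{ND}\ln(1/\varepsilon))$.
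- **Minimum-degree problem:** With independent signals, the $O(N/d)$ bound proposed in [2] holds for every fixed accuracy. It fails for exact convergence, which can take $\Omega(N^{1/3})$ rounds when $d\ge0.99N$.
- **Slow learning at small diameter:** With independent signals and diameter at most three, every agent can remain below one percent of the centralized precision for $\Omega((N/\ln N)^{1/4})$ rounds. The same networks match our upper bound in both $N/d$ and $\varepsilon$.

Section II formulates the problem. Section III states the main results, and Section IV evaluates them on common topologies. Section V discusses limitations. The remaining proofs are collected in the Appendix.

## II. Preliminaries and Problem Formulation

### A. Notation and Graph Theory

The coordinate vectors are $e_a$, the all-ones vector is $\mathbf 1$, and $P_V$ is the orthogonal projection onto a subspace $V$. The set of real polynomials $p$ with $\deg p\le t$ and $p(0)=1$ is denoted by $\mathcal P_t$.

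The agents are the vertices of a connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ with $N\ge3$ vertices, diameter $D$ and minimum degree $d$. The neighbors of agent $i$ form the set $\mathcal N_i$. A *signed Laplacian* is a symmetric matrix $L$ with
$$
\phi^TL\phi=\sum_{\{i,j\}\in\mathcal E}b_{ij}(\phi_i-\phi_j)^2,\qquad b_{ij}\in\mathbb R .
$$
If the weights are nonnegative, then $L\preceq\operatorname{diag}(\omega)$ for $\omega_i=2\sum_{j\in\mathcal N_i}b_{ij}$, and
$$
\sum_i\omega_i=4\sum_{\{i,j\}\in\mathcal E}b_{ij}. \tag{1}
$$

### B. Problem Formulation

An unknown scalar $\theta$ generates $M$ signals, of which agent $i$ holds a partial measurement:
$$
s=h\theta+\nu,\qquad \nu\sim\mathcal N(0,I_M),\qquad y_i=C_is .
$$
The graph, the vector $h\ne0$ and the matrices $C_i$ are common knowledge. The prior on $\theta$ is $\mathcal N(0,\sigma_0^2)$, or flat, in which case $\sigma_0^{-2}=0$. In round $k=0,1,\dots$, agent $i$ announces
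$$
\hat\theta_i(k)=\mathbb E\big[\theta\mid y_i,\ \hat\theta_j(l):j\in\mathcal N_i,\ l<k\big].
$$
An agent whose posterior is still flat announces zero.

**Assumption 1.** Every signal is available to some agent: each $e_a$ lies in the row space of some $C_i$.

Assumption 1 permits overlapping datasets, additional linear summaries of other agents' data, and agents without data. The *standard model* of [1], [2] is the case $M=N$, $h=\mathbf 1$, $y_i=s_i$.

Let $\sigma_i^2(k)$ be the posterior variance of agent $i$. The centralized precision is $\sigma_0^{-2}+\|h\|^2$, so the precision deficits are
$$
E_i(k)=\sigma_0^{-2}+\|h\|^2-\sigma_i^{-2}(k),\qquad E(k)=\max_iE_i(k).
$$

**Definition 1.** For $\varepsilon\in[0,1)$, the *learning time* is $T_\varepsilon=\min\{k:E(k)\le\varepsilon\|h\|^2\}$. Its supremum over all $M$, $h$ and $C_i$ satisfying Assumption 1 is denoted by $T^*_\varepsilon(\mathcal G)$.

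At time $T_\varepsilon$, every posterior variance is within a factor $1/(1-\varepsilon)$ of the centralized one. The exact convergence time studied in [2] is $T_0$.

### C. Gaussian Conditioning and Polynomial Approximation

Suppose an agent knows $P_Vs$, and put $x=P_Vh$. Its likelihood is proportional to $\exp(\theta\langle x,s\rangle-\theta^2\|x\|^2/2)$. Its precision is therefore $\sigma_0^{-2}+\|x\|^2$, and its announcement reveals exactly $\langle x,s\rangle$. Induction gives the following description, which is implicit in [1], [2].

**Lemma 1.** Let $V_i(0)$ be the row space of $C_i$, and define
$$
x_i(k)=P_{V_i(k)}h,\qquad V_i(k+1)=V_i(k)+\operatorname{span}\{x_j(k):j\in\mathcal N_i\}.
$$
Then the residual $r_i(k)=h-x_i(k)$ satisfies $E_i(k)=\|r_i(k)\|^2$.

Since the spaces are nested and $x_i(k)\in V_j(k+1)$ for $j\in\mathcal N_i$,
$$
\|r_i(k)-r_i(k+1)\|^2=E_i(k)-E_i(k+1),\qquad E_j(k+1)\le E_i(k). \tag{2}
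$$

The lower bounds use the next consequence of the inequalities of Chebyshev and Bernstein.

**Lemma 2.** Let $0<\underline\lambda<\bar\lambda$, $\chi=\bar\lambda/\underline\lambda$ and $\eta\in(0,1)$. For an integer $t\ge0$, put $J=\lceil\pi(t+1)/\eta\rceil$. For $\iota=1,\dots,J$, let $I_\iota$ be the image of $[(\iota-1)\pi/J,\iota\pi/J]$ under
$$
\vartheta\mapsto\underline\lambda+(\bar\lambda-\underline\lambda)(1-\cos\vartheta)/2 .
$$
For any points $\lambda_\iota\in I_\iota$, there is a probability vector $\mu$ such that
$$
\sum_\iota\mu_\iota\,p(\lambda_\iota)^2\ge(1-\eta)^2\exp\Big(-\frac{4t}{\sqrt\chi-1}\Big)\qquad\text{for all }p\in\mathcal P_t .
$$

*Proof:* See Appendix A.

## III. Learning Time with Partial Measurements

Section III-A derives the upper bound, and Section III-B constructs hard measurements. Section III-C combines the two, and Section III-D treats the standard model.

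### A. Time-Averaged Residuals

Fix an edge $\{i,j\}$ and rounds $l<k$. The disagreement $r_i(l)-r_j(l)=x_j(l)-x_i(l)$ lies in both $V_i(k)$ and $V_j(k)$. It is thus orthogonal to both $r_i(k)$ and $r_j(k)$, so
$$
\langle r_i(k)-r_j(k),\,r_i(l)-r_j(l)\rangle=0. \tag{3}
$$

Let $R(k)$ be the $N\times M$ matrix with rows $r_i(k)^T$. For a signed Laplacian with $0\preceq L\preceq\operatorname{diag}(\omega)$, define the seminorm $\|R\|_L^2=\operatorname{tr}(R^TLR)$. By (3), the matrices $R(k)$ are pairwise orthogonal in this seminorm. Together with (2), this gives
$$
\|R(k)\|_L^2\le\|R(k)-R(k+1)\|_L^2\le\sum_i\omega_i\big(E_i(k)-E_i(k+1)\big).
$$
The right side telescopes. Hence the window average $\bar R=T^{-1}\sum_{k=k_0}^{k_0+T-1}R(k)$ satisfies
$$
\|\bar R\|_L^2=\frac1{T^2}\sum_{k=k_0}^{k_0+T-1}\|R(k)\|_L^2\le\frac{\sum_i\omega_i}{T^2}\,E(k_0). \tag{4}
$$

**Lemma 3.** Fix an agent $o$ and a round $k_0$, and let $H_a=\{i:e_a\in V_i(k_0)\}$. Suppose that $0\preceq L\preceq\operatorname{diag}(\omega)$ for a signed Laplacian $L$, and that $\phi_o^2\le\phi^TL\phi$ whenever $\phi$ vanishes on one of the sets $H_a$. Then, for all $T\ge1$,
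$$
E_o(k_0+T)\le\frac{\sum_i\omega_i}{T^2}\,E(k_0).
$$

*Proof:* Column $a$ of $\bar R$ vanishes on $H_a$. Summing the hypothesis over the columns shows that row $o$ satisfies $\|\bar r_o\|^2\le\|\bar R\|_L^2$. Moreover, $h-\bar r_o\in V_o(k_0+T)$, so $E_o(k_0+T)\le\|\bar r_o\|^2$. Now apply (4). ∎

The matrix $L$ appears only in the analysis, so we are free to optimize it.

**Definition 2.** The *aggregation constant* $\kappa=\kappa(\mathcal G)$ is the infimum of $\sum_i\omega_i$ over all signed Laplacians $L$ and vectors $\omega$ satisfying
$$
\max_{i,j\in\mathcal V}(\phi_i-\phi_j)^2\le\phi^TL\phi\le\sum_i\omega_i\phi_i^2\qquad\text{for all }\phi\in\mathbb R^N. \tag{5}
$$

This is a semidefinite program of size polynomial in $N$.

### B. Worst-Case Measurement Design

We seek measurements under which all messages that an agent receives in one round reveal at most one new direction. The following condition suffices.

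**Lemma 4.** Split the coordinates of $\mathbb R^M$ into $J$ groups. Suppose that group $\iota$ supports unit vectors $z_{i,\iota}$, $i\in\mathcal V$, with
$$
\langle h,z_{i,\iota}\rangle=\gamma_\iota\quad(i\in\mathcal V),\qquad 1-\langle z_{i,\iota},z_{j,\iota}\rangle=g_{ij}\lambda_\iota\quad(\{i,j\}\in\mathcal E),
$$
where $g_{ij}>0$ does not depend on $\iota$. Let $\ker C_i=\operatorname{span}\{z_{i,1},\dots,z_{i,J}\}$. Then for each $k$ there is $p_k\in\mathcal P_k$ such that
$$
E_i(k)=\sum_\iota\gamma_\iota^2\,p_k(\lambda_\iota)^2\qquad\text{for all }i\in\mathcal V .
$$

*Proof:* See Appendix B.

Such vectors will be obtained from the dual of Definition 2.

**Lemma 5.** The constant $\kappa$ is the largest $K$ for which there exist unit vectors $w_i$ and a finitely supported random vector $\phi\in[0,1]^N$, always having minimum $0$ and maximum $1$, such that
$$
K\,\mathbb E(\phi_i-\phi_j)^2=\|w_i-w_j\|^2\qquad\text{for all }\{i,j\}\in\mathcal E. \tag{6}
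$$
Moreover, $\kappa\ge N$.

*Proof:* See Appendix C.

Call a family $(z_i)_{i\in\mathcal V}$ *covered* if every coordinate is zero in at least one member. If each group in Lemma 4 carries a covered family, then Assumption 1 holds.

**Lemma 6.** There is an absolute constant $B>0$ with the following property. Every graph admits numbers $g_{ij}>0$ and an interval $[\underline\lambda,\bar\lambda]\subset(0,\infty)$ with $\bar\lambda/\underline\lambda=1+\kappa/(2B)$ such that, for each $\lambda$ in the interval, there are a covered family of unit vectors $z_i$ and a unit vector $h_\lambda$ satisfying:

1. $1-\langle z_i,z_j\rangle=g_{ij}\lambda$ on every edge;
2. $\langle h_\lambda,z_i\rangle$ is independent of $i$, and its square is at least $1/(8(1+B))$.

*Proof:* See Appendix D.

### C. Performance Analysis

Lemmas 2–6 determine the worst-case learning time of every network.

**Theorem 1.** There are absolute constants $c,\varepsilon_*>0$ such that, for every graph $\mathcal G$ and all $0<\varepsilon\le\varepsilon_*$,
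$$
c\sqrt\kappa\,\ln\frac1\varepsilon\ \le\ T^*_\varepsilon(\mathcal G)\ \le\ \big\lceil2\sqrt\kappa\,\big\rceil\Big\lceil\log_4\frac1\varepsilon\Big\rceil .
$$
The upper bound holds for all $\varepsilon\in(0,1)$.

*Proof:* See Appendix E.

**Remark 1.** The upper bound does not depend on the number of signals or on how the measurements overlap. Some condition like Assumption 1 is needed for this. Without it, Lemmas 2 and 4 apply to the vectors $z_i=(\sqrt{1-\lambda},\sqrt\lambda\,e_i)$ and $h_\lambda=(1,0)$ for $\lambda\in[\underline\lambda,1/2]$. Letting $\underline\lambda\to0$ then makes the learning time unbounded on a fixed graph for all small $\varepsilon$.

### D. Independent Signals and Minimum Degree

In the standard model, every agent knows its neighbors' signals after one round. The sets $H_a$ in Lemma 3 then contain whole neighborhoods, which improves the bound.

**Theorem 2.** In the standard model, let $q=N/(d+1)$. For every graph and every $\varepsilon\in(0,1)$,
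$$
T_\varepsilon\le1+\Big\lceil28\sqrt{q\min\{D,q\}}\,\Big\rceil\Big\lceil\log_4\frac1\varepsilon\Big\rceil .
$$

*Proof:* See Appendix F.

In particular, $T_\varepsilon=O(N/d)$ for each fixed $\varepsilon>0$. This order is optimal. In a chain of $N/d$ cliques of size $d$, with consecutive cliques completely joined, at most $(2k+1)d$ signals can influence an agent by round $k$.

That example is slow because of its diameter. The next theorem shows that Theorem 2 is also sharp when all distances are short.

**Theorem 3.** For each $\varepsilon_0\in(0,1)$ there are $c_1,c_2>0$ with the following property. Suppose that $0<\varepsilon\le\varepsilon_0$ and
$$
c_2\sqrt{N\ln N}\,\ln^2(1/\varepsilon)\le d_0\le N/c_2 .
$$
Then there is a graph with $N$ vertices, diameter at most three and minimum degree at least $d_0$ on which, in the standard model,
$$
E_i(k)>\varepsilon N\qquad\text{for all }i\in\mathcal V\text{ and all }k\le c_1\sqrt{N/d_0}\,\ln(1/\varepsilon).
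$$

*Proof:* See Appendix G.

**Remark 2.** Take $\varepsilon=0.99$, the smallest admissible $d_0$, and a flat prior. Every posterior variance then exceeds the centralized one by a factor of $100$ for $\Omega((N/\ln N)^{1/4})$ rounds. On the same graph, summing the signals along a breadth-first tree and broadcasting the result takes at most six rounds.

Finally, the answer to [2, Open Problem 5.2] in its literal form is negative, even where the proposed bound is a constant.

**Theorem 4.** For each $\eta\in\{1/2,1/4,1/8,\dots\}$, there are arbitrarily large graphs with $d\ge(1-\eta)N$ on which the standard model has $T_0\ge\eta N^{1/3}/3$.

*Proof:* See Appendix G.

## IV. Examples

Section IV-A relates $\kappa$ to random walks, and Section IV-B compares specific topologies. All examples are analytical.

### A. Evaluation of the Aggregation Constant

Give the edges nonnegative weights with total $W$ and connected support. Let $L$ be their Laplacian and $\rho$ the largest effective resistance between two vertices. The largest commute time of the associated random walk is $\tau=2W\rho$, and $(\phi_i-\phi_j)^2\le\rho\,\phi^TL\phi$ for all $i,j,\phi$ [18]. Applying (1) to $\rho L$ gives
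$$
\kappa\le2\tau. \tag{7}
$$

For an edge-transitive graph with unit weights, this is sharp within a factor of two. Let $\phi$ be the unit voltage between a pair of largest resistance, composed with a uniformly random automorphism. Then $\mathbb E(\phi_i-\phi_j)^2=1/(W\rho)$ on every edge. With orthonormal $w_i$, (6) holds for $K=\tau$, so $\tau\le\kappa\le2\tau$.

**Corollary 1.** For $2\le D\le N-1$ and $0<\varepsilon\le\varepsilon_*$, the maximum of $T^*_\varepsilon$ over graphs with $N$ vertices and diameter at most $D$ is $\Theta(\sqrt{ND}\ln(1/\varepsilon))$.

*Proof:* Unit weights on a breadth-first tree give $\kappa\le8ND$ by (7). Conversely, attach $m=\lfloor(N-1)/\ell\rfloor$ paths of length $\ell=\lfloor D/2\rfloor$ to a center, and attach the remaining vertices to the center as leaves. Let $\phi$ increase linearly from $0$ to $1$ along a uniformly random path and vanish elsewhere. Let $w_i=\pm1$ alternate along the paths, and give the extra leaves the value at the center. Then (6) holds with $K=4m\ell^2\ge2(N-1)\ell$. Apply Theorem 1. ∎

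### B. Comparison of Topologies

Table I follows from the bounds above, from $\kappa\ge N$, and from the standard commute-time estimates in [18].

**Table I.** Worst-case learning times, up to constant factors.

| Topology | Diameter | $\kappa$ | $T^*_\varepsilon/\ln(1/\varepsilon)$ |
|---|---|---|---|
| Complete graph | $1$ | $N$ | $\sqrt N$ |
| Hypercube | $\ln N$ | $N$ | $\sqrt N$ |
| Square two-dimensional torus | $\sqrt N$ | $N\ln N$ | $\sqrt{N\ln N}$ |
| Cycle | $N$ | $N^2$ | $N$ |

With general partial measurements, no topology improves on the order $\sqrt N$. On the torus, any fixed accuracy is reached within a factor $O(\sqrt{\ln N})$ of the diameter. This applies in particular to the standard model, for which the guarantee from [2] is of order $N^{3/2}$.

## V. Conclusion and Discussion

The worst-case time that Bayesian agents need to pool Gaussian information is governed by a single graph parameter. Locally optimal updates make successive disagreements orthogonal, and this gives square-root acceleration without any tuning. Duality shows that no better guarantee is possible on any graph. For independent signals, the minimum-degree bound proposed in [2] is correct at every fixed accuracy and false for exact convergence.

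Several limitations remain. First, the hard instances of Theorem 1 use designed measurement matrices. In the standard model, Theorem 2 is shown to be sharp only at diameter of order $N/d$ with fixed accuracy, and at bounded diameter in the range of Theorem 3. Without a degree condition, the worst case at bounded diameter and fixed accuracy lies between the orders $(N/\ln N)^{1/4}$ and $\sqrt N$. Second, Theorem 2 gives $T_\varepsilon=O(N\ln(1/\varepsilon))$ for $\varepsilon\le1/2$, but it does not decide the exact version in [2, Conjecture 5.1]. Third, identity (3) requires two-way links and full memory, so directed networks and agents with bounded recall need other arguments.

## Appendix

### A. Proof of Lemma 2

Let $\deg p\le t$, and let $\|p\|$ be the maximum of $|p|$ on $[\underline\lambda,\bar\lambda]$. Chebyshev's extremal inequality [19] gives
$$
|p(0)|\le\Big(\frac{\sqrt\chi+1}{\sqrt\chi-1}\Big)^t\|p\|\le\exp\Big(\frac{2t}{\sqrt\chi-1}\Big)\|p\| .
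$$
As a function of $\vartheta$, $p$ is a trigonometric polynomial of degree at most $t$. By Bernstein's inequality [19], its derivative is bounded by $t\|p\|$. Every $\vartheta\in[0,\pi]$ is within $\pi/J$ of the preimage of some $\lambda_\iota$, so $\max_\iota|p(\lambda_\iota)|\ge(1-\eta)\|p\|$.

Thus $|p(0)|\le A\max_\iota|p(\lambda_\iota)|$ with $A=(1-\eta)^{-1}\exp(2t/(\sqrt\chi-1))$. By the Hahn–Banach theorem, there are coefficients with $\sum_\iota|a_\iota|\le A$ such that $p(0)=\sum_\iota a_\iota p(\lambda_\iota)$ for all such $p$. Take $\mu_\iota$ proportional to $|a_\iota|$. The Cauchy–Schwarz inequality gives $p(0)^2\le A^2\sum_\iota\mu_\iota p(\lambda_\iota)^2$. ∎

### B. Proof of Lemma 4

We show by induction that
$$
r_i(k)=\sum_\iota\gamma_\iota\,p_k(\lambda_\iota)\,z_{i,\iota}
$$
with the same $p_k\in\mathcal P_k$ for all agents. At $k=0$ this holds with $p_0=1$.

Since $x_i(l)\in V_i(l)$, the space $V_i(k)$ is spanned by $V_i(0)$ and the differences $r_i(l)-r_j(l)$ with $j\in\mathcal N_i$ and $l<k$. By the induction hypothesis, the projection of such a difference onto $\ker C_i$ is
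$$
g_{ij}\sum_\iota\gamma_\iota\lambda_\iota\,p_l(\lambda_\iota)\,z_{i,\iota}.
$$
The vectors $z_{i,\iota}$ form an orthonormal basis of $\ker C_i$. In this basis, $r_i(k)$ is the vector $(\gamma_\iota)_\iota$ minus its projection onto
$$
\operatorname{span}\{(\gamma_\iota\lambda_\iota p_l(\lambda_\iota))_\iota:l<k\}.
$$
This least-squares problem does not depend on $i$. Its residual has the claimed form with $p_k(\lambda)=1-\lambda\sum_{l<k}a_lp_l(\lambda)\in\mathcal P_k$. ∎

### C. Proof of Lemma 5

If $(L,\omega)$ satisfies (5) and $(K,\phi,w)$ satisfies (6), then
$$
K\le K\,\mathbb E\,\phi^TL\phi=\sum_{\{i,j\}\in\mathcal E}b_{ij}\|w_i-w_j\|^2\le\sum_i\omega_i .
$$
Hence $K\le\kappa$. Taking $\phi=e_i$ for a uniformly random $i$, with orthonormal $w_i$, gives $\kappa\ge N$.

For the converse, write $\delta_{ij}=e_i-e_j$. The constraints (5) say that $L\succeq\delta_{ij}\delta_{ij}^T$ on $\mathbf 1^\perp$ for every pair, and that $\operatorname{diag}(\omega)\succeq L$. They hold strictly for a large multiple of the ordinary Laplacian and a sufficiently large $\omega$. By Slater's theorem [20], the dual optimum is attained and equals $\kappa$.

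The dual variables are positive semidefinite matrices $X^{ij}$ on $\mathbf 1^\perp$ and $Y$ on $\mathbb R^N$. With $X=\sum_{i<j}X^{ij}$, an optimal solution satisfies
$$
Y_{ii}=1,\qquad\delta_{ij}^TX\delta_{ij}=\delta_{ij}^TY\delta_{ij}\ \text{ on edges},\qquad\sum_{i<j}\delta_{ij}^TX^{ij}\delta_{ij}=\kappa .
$$
Write $Y$ as the Gram matrix of unit vectors $w_i$. Decompose each $X^{ij}$ into finitely many terms $\psi\psi^T$ with $0\ne\psi\perp\mathbf 1$. Put $\Delta_\psi=\max\psi-\min\psi>0$ and $K=\sum_\psi\Delta_\psi^2$, so that $K\ge\kappa$. Let $\phi=(\psi-\min\psi)/\Delta_\psi$ with probability $\Delta_\psi^2/K$. Then (6) holds, and the first part forces $K=\kappa$. ∎

### D. Proof of Lemma 6

Take $\phi$ and $w_i$ from Lemma 5 with $K=\kappa$. Identify a random variable on the underlying finite probability space with the vector of its values, each multiplied by the square root of its probability.

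*Step 1: A slowly varying family.* Put $u_i=(\phi_i,1-\phi_i)$ and $n_i=\|u_i\|^2\in[1/2,1]$. The family $(u_i)$ is covered, because every realization of $\phi$ takes both values $0$ and $1$. The pair of constants $h^0=(1,1)$ satisfies $\|h^0\|^2=2$ and $\langle h^0,u_i\rangle=1$. On edges, (6) gives
$$
\kappa\|u_i-u_j\|^2=4(1-\langle w_i,w_j\rangle)\le8. \tag{8}
$$
To equalize the norms, define
$$
f_i=\sqrt{2/n_i-1},\qquad v_i=(u_i,f_iu_i)/\sqrt2,\qquad\tilde h=(h^0,0)/\sqrt2 .
$$
The $v_i$ form a covered family of unit vectors, $\|\tilde h\|=1$, and $\langle\tilde h,v_i\rangle=1/2$. Expanding squares shows that
$$
\|f_iu_i-f_ju_j\|^2=f_if_j\|u_i-u_j\|^2+(f_i-f_j)(f_in_i-f_jn_j).
$$
With $F_i=\sqrt\kappa f_i/2$ and $G_i=\sqrt\kappa f_in_i/2$, we therefore have on every edge
$$
\Gamma_{ij}:=\kappa(1-\langle v_i,v_j\rangle)=(1+f_if_j)(1-\langle w_i,w_j\rangle)+(F_i-F_j)(G_i-G_j). \tag{9}
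$$

*Step 2: A bounded factorization.* Call an array indexed by ordered pairs of neighbors *factorable* if it equals $\langle\alpha_i,\beta_j\rangle$ for vectors whose norms are bounded by an absolute constant. The sum and the entrywise product of two factorable arrays are factorable, by direct sums and tensor products. The arrays $1+f_if_j$ and $1-\langle w_i,w_j\rangle$ are factorable, since $f_i\le\sqrt3$.

By (8), $|n_i-n_j|\le2\sqrt{8/\kappa}$ on edges. Both $f_i$ and $f_in_i$ are Lipschitz functions of $n_i\in[1/2,1]$. Hence $|F_i-F_j|$ and $|G_i-G_j|$ are bounded on edges by an absolute constant $A$. For $|x|\le A$, the Fourier series of the triangle wave gives
$$
x=\frac{8A}{\pi^2}\sum_{n\text{ odd}}\frac{(-1)^{(n-1)/2}}{n^2}\sin\frac{n\pi x}{2A}.
$$
The coefficients are absolutely summable, and $\sin(x-x')$ is the inner product of the unit vectors $(\sin x,\cos x)$ and $(\cos x',-\sin x')$. Thus $F_i-F_j$ and $G_i-G_j$ are factorable. The factors can be taken finite-dimensional, since there are finitely many of them.

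By (9), $\Gamma_{ij}=\langle\alpha_i,\beta_j\rangle$ is factorable. As $\Gamma$ is symmetric, the vectors $\xi_i^\pm=(\alpha_i\pm\beta_i)/2$ satisfy
$$
\Gamma_{ij}=\langle\xi_i^+,\xi_j^+\rangle-\langle\xi_i^-,\xi_j^-\rangle\qquad\text{on edges}. \tag{10}
$$

*Step 3: Covering and normalization.* Replace each $\xi_i^\pm$ by $N$ concatenated copies scaled by $(N-2)^{-1/2}$, with the $i$-th copy set to zero. Inner products between distinct agents are unchanged, squared norms at most double, and both families become covered.

Let $B$ be an absolute constant strictly larger than all these squared norms. In each family, append one coordinate per agent, nonzero only for that agent, so that $\|\xi_i^\pm\|^2=B$. The families remain covered, (10) still holds, and
$$
g_{ij}:=B-\langle\xi_i^-,\xi_j^-\rangle>0 .
$$

*Step 4: Interpolation.* Define the covered families of unit vectors
$$
z_i^0=\frac{(\sqrt\kappa\,v_i,\ \xi_i^+)}{\sqrt{\kappa+B}},\qquad z_i^1=\frac{\xi_i^-}{\sqrt B}.
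$$
By (9) and (10), on every edge,
$$
1-\langle z_i^0,z_j^0\rangle=\frac{g_{ij}}{\kappa+B},\qquad1-\langle z_i^1,z_j^1\rangle=\frac{g_{ij}}B .
$$
For $\vartheta\in[0,1/2]$, set $z_i=(\sqrt{1-\vartheta}\,z_i^0,\sqrt\vartheta\,z_i^1)$. Property 1 holds with
$$
\lambda=\frac{1-\vartheta}{\kappa+B}+\frac\vartheta B,
$$
which ranges over an interval with endpoint ratio $1+\kappa/(2B)$. Let $h_\lambda$ be $\tilde h$ padded with zeros. Then $\langle h_\lambda,z_i\rangle$ is independent of $i$, and its square is
$$
\frac{(1-\vartheta)\kappa}{4(\kappa+B)}\ge\frac1{8(1+B)} .
$$
This proves Property 2. ∎

### E. Proof of Theorem 1

Under Assumption 1, every set $H_a$ is nonempty. Any pair satisfying (5) therefore meets the hypotheses of Lemma 3 for all $o$ and $k_0$. Taking the infimum gives $E(k_0+T)\le\kappa E(k_0)/T^2$. Each window of $\lceil2\sqrt\kappa\rceil$ rounds thus divides $E$ by at least four. Since $E(0)\le\|h\|^2$, the upper bound follows.

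For the lower bound, take the interval of Lemma 6, so that $\chi=1+\kappa/(2B)$. Apply Lemma 2 with $\eta=1/2$, arbitrary $\lambda_\iota\in I_\iota$, and
$$
t=\big\lfloor(\sqrt\chi-1)\ln(1/\varepsilon)/8\big\rfloor .
$$
In group $\iota$, use the family of Lemma 6 for $\lambda_\iota$, and let $h$ equal $\sqrt{\mu_\iota}\,h_{\lambda_\iota}$ there. Choose $C_i$ as in Lemma 4. Then $\|h\|=1$ and Assumption 1 holds. With $c_0=1/(32(1+B))$, Lemmas 4 and 2 give
$$
E_i(t)\ge c_0\exp\Big(-\frac{4t}{\sqrt\chi-1}\Big)\ge c_0\sqrt\varepsilon>\varepsilon
$$
whenever $\varepsilon\le\varepsilon_*:=c_0^2/2$. Hence $T_\varepsilon\ge t+1$. Finally, since $\kappa\ge1$, the ratio $(\sqrt\chi-1)/\sqrt\kappa$ is bounded below by a positive absolute constant. ∎

### F. Proof of Theorem 2

Fix an agent $o$ and put $\ell=\min\{D,q\}\ge1$. Choose a maximal set $Z\ni o$ of vertices at pairwise distance at least three. Their closed neighborhoods are disjoint, so $|Z|\le q$. By maximality, each agent $i$ has a path $\Pi_i$ of length at most two to a nearest member of $Z$.

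Form an auxiliary graph on $Z$ by joining members at distance at most five. Replacing each vertex of a shortest path by its assigned member of $Z$ shows that every member is within $D$ auxiliary steps of $o$. A breadth-first tree of the auxiliary graph rooted at $o$ thus has depth at most $\ell$. Realize each of its edges by a path of length at most five in $\mathcal G$.

Let $L_0$ be the sum of the Laplacians of these tree paths, plus $1/(d+1)$ times the sum of the Laplacians of all the paths $\Pi_i$. Its total edge weight is at most $5q+2q=7q$. Call the sum of the squared increments of $\phi$ along a walk the *energy* of that walk.

Suppose that $\phi$ vanishes on a closed neighborhood. This neighborhood has at least $d+1$ members. For one of them, say $i$, the energy of $\Pi_i$ is at most $1/(d+1)$ times the total energy of all the paths $\Pi_j$. Follow the tree paths from $o$ to the endpoint of $\Pi_i$ in $Z$, and then follow $\Pi_i$ to $i$. This walk has at most $5\ell+2\le7\ell$ steps and energy at most $\phi^TL_0\phi$. Since $\phi_i=0$, the Cauchy–Schwarz inequality yields
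$$
\phi_o^2\le7\ell\,\phi^TL_0\phi .
$$

For $k_0\ge1$, the set $H_a$ contains the closed neighborhood of $a$. Lemma 3 therefore applies to $L=7\ell L_0$, and (1) gives $\sum_i\omega_i\le196q\ell$. As $o$ was arbitrary, each window of $\lceil28\sqrt{q\ell}\rceil$ rounds after the first round divides $E$ by at least four. ∎

### G. Proofs of Theorems 3 and 4

Let $m$ be a power of two and $\mathbb F$ the field with $m$ elements. The invertible affine maps of $\mathbb F$ form a group $\mathcal A$ of order $m(m-1)$, which is transitive on ordered pairs of distinct points.

A *balanced network* consists of a core and a periphery. The core $\mathbb F\times\{1,\dots,n_0\}$ is a complete graph. Each peripheral agent $j$ has a nonempty block $A_j\subseteq\mathbb F$ and is adjacent exactly to the core agents whose first coordinate lies in $A_j$. The multiset of blocks is required to be invariant under $\mathcal A$. Such a network has diameter at most three, and $\mathcal A$ acts on it by automorphisms.

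**Lemma 7.** In the standard model on a balanced network, every agent $i$ satisfies
$$
E_i(k)\ge\min_{p\in\mathcal P_k}\ \sum_{j\text{ peripheral}}\Big(1-\frac{|A_j|}m\Big)\,p(|A_j|)^2 .
$$

*Proof:* Core agents with the same first coordinate $u$ have the same closed neighborhood. From round one onward they therefore have the same space $V_u(k)$ and estimate $x_u(k)$. The space $U_u=V_u(1)$ is spanned by the core coordinates and by the $e_j$ with $u\in A_j$. A peripheral agent's estimate is a combination of its own coordinate and earlier core estimates. Induction thus gives
$$
V_u(k)=U_u+\operatorname{span}\{x_v(l):v\ne u,\ 1\le l<k\},\qquad k\ge1. \tag{11}
$$

We claim that for $k\ge1$ there is $p_k\in\mathcal P_{k-1}$ such that, for every $u$, the residual $r_u(k)$ equals $p_k(|A_j|)$ at each peripheral $j$ with $u\notin A_j$. All its other entries vanish, because $r_u(k)\perp U_u$.

The claim holds with $p_1=1$. For $k>1$, the stabilizer of $u$ fixes $x_u(k)$ and is transitive on $\mathbb F\setminus\{u\}$. Averaging a representation (11) of $x_u(k)$ over the stabilizer shows that, modulo $U_u$, it is a combination of the vectors
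$$
\frac1{m-1}\sum_{v\ne u}x_v(l),\qquad1\le l<k .
$$
At a peripheral $j$ with $u\notin A_j$ and $|A_j|=\lambda$, such a vector has the entry
$$
1-\Big(1-\frac\lambda{m-1}\Big)p_l(\lambda).
$$
This is a polynomial in $\lambda$ of degree at most $k-1$ that vanishes at zero. The claim follows for $u$, and transitivity gives the same polynomial for all $u$.

The deficit $E_u(k+1)$ does not depend on $u$. Averaging over $u$ shows that it equals the sum in the lemma with $p=p_{k+1}\in\mathcal P_k$. Every agent has a core neighbor, so (2) completes the proof. ∎

*Proof of Theorem 3:* Choose $\eta\in(0,1)$ with $(1-\eta)^4>\sqrt{\varepsilon_0}$, and put
$$
\chi=\frac{\eta^2N}{4d_0},\qquad t=\Big\lfloor\frac{\sqrt\chi}{16}\ln\frac1\varepsilon\Big\rfloor,\qquad J=\Big\lceil\frac{\pi(t+1)}\eta\Big\rceil .
$$
For $c_2$ large, $\chi\ge4$. Let $m$ be the least power of two with $\eta m\ge2J^2$, and set $\bar\lambda=\eta m$ and $\underline\lambda=\bar\lambda/\chi$. Then $m\le c_3(N/d_0)\ln^2(1/\varepsilon)$ for a constant $c_3$ depending only on $\varepsilon_0$. By the lower bound on $d_0$, increasing $c_2$ ensures that
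$$
4m^2(1+\ln J)\le\eta N/2. \tag{12}
$$

We first choose the blocks. Put $\iota'=\min\{\iota,J+1-\iota\}$. The interval $I_\iota$ of Lemma 2 has length
$$
(\bar\lambda-\underline\lambda)\sin\frac{(2\iota-1)\pi}{2J}\,\sin\frac\pi{2J}\ \ge\ \frac{(\bar\lambda-\underline\lambda)\,\iota'}{J^2}\ \ge\ \iota' .
$$
Let $a_\iota$ be the largest power of two not exceeding $\iota'$, and choose a multiple $\lambda_\iota$ of $a_\iota$ in $I_\iota$. Take a block of size $\lambda_\iota$ that is a union of cosets of an additive subgroup of order $a_\iota$. It is fixed by at least $a_\iota$ translations, so its orbit under $\mathcal A$ has at most $m^2/a_\iota\le2m^2/\iota'$ members. The $J$ orbit sizes therefore sum to at most the left side of (12).

Next, we assemble the network. Let $\mu$ be given by Lemma 2 for these points. For each $\iota$, use the fewest copies of orbit $\iota$ that contain at least $(1-\eta)\mu_\iota N$ blocks in total. By (12), this creates at most $(1-\eta/2)N$ peripheral agents. Take
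$$
n_0=\Big\lfloor\frac{\eta N}{2m}\Big\rfloor\ge\frac{\eta N}{4m},
$$
and add peripheral agents with block $\mathbb F$ until there are exactly $N$ agents. The network is balanced, and all degrees are at least
$$
\underline\lambda\,n_0\ge\frac{\eta^2N}{4\chi}=d_0 .
$$

Finally, $\lambda_\iota\le\eta m$ and $\sqrt\chi-1\ge\sqrt\chi/2$. Lemmas 7 and 2 give, for every agent and every $k\le t$,
$$
E_i(k)\ge(1-\eta)^4e^{-8t/\sqrt\chi}N\ge(1-\eta)^4\sqrt\varepsilon\,N>\varepsilon N .
$$
This is the assertion with $c_1=\eta/32$. ∎

*Proof of Theorem 4:* Let $m\ge2/\eta$ be a power of two, and put $n_0=m^2$ and $J=\eta m/2$. Take one orbit of blocks for each of the sizes $m-J,\dots,m-1$. Then
$$
N\le(1+\eta/2)m^3,\qquad d\ge(1-\eta/2)m^3\ge(1-\eta)N .
$$
A polynomial in $\mathcal P_{J-1}$ cannot vanish at $J$ distinct points. Lemma 7 therefore gives $E(J-1)>0$, and so $T_0\ge J\ge\eta N^{1/3}/3$. ∎
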